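# Fault Detection Can Be Easier than Independence Testing: Sample Complexity for Piecewise-Constant Drifts under Unknown Rough Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramírez et al. showed that a centered fault in an additive noise model is present exactly when the input and the residual are dependent. We show that this equivalence does not preserve sample complexity. We consider $q$ outputs, a known nominal model, and a drift that is constant on each of $k$ known, equiprobable operating modes, with $k$ even. The noise density is unknown and centered, has second moment at most one, and is $m$-Lipschitz in $L^1$ under translation. Fix $q$ and an input-residual mutual information level between zero and one bit. For $m$ above a constant, the minimax number of samples needed to detect all faults reaching that level is, up to logarithmic factors,

$$\sqrt k\,m^{q/2}+k^{5/14}m^{4q/7}\quad(q\le3),\qquad\qquad \sqrt k\,m^2\quad(q\ge4).$$

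By contrast, when $k\le m^q$, a test that detects every dependence of the same strength and regularity needs at least $k^{1/3}m^{2q/3}$ samples, up to a logarithm. For one output, this larger bound holds on genuine faults for every rule that uses only the ranks of the residuals. This covers the tree-based detector of Ramírez et al., under any tuning, when its cuts lie at sample points.

## 1. Introduction

Many monitoring systems compare a plant's output with the prediction of a nominal model. If the plant is healthy and its noise is additive, the resulting residual carries no information about the input. Ramírez, Silva, Tamssaouet, Rojas and Orchard [1] proved the converse for centered drifts. They then detect faults by estimating the input-residual mutual information (MI), and call the estimate the *residual information value* (RIV).

Their detector is strongly consistent and has a finite-sample false-alarm bound, but its power guarantee is asymptotic. Their experiments use the RIV as a measure of how difficult a fault is to detect. Two questions remain. How many samples does a fault with a given MI require? Is anything lost by passing the problem to a general independence test?

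We answer both for drifts that are constant on operating modes. The answers depend on a fact that independence tests ignore: under a fault, all conditional residual laws are translates of one density.

### 1.1. Contributions of this Work

In the setting of Sec. 3, with fixed output dimension and MI level, we prove the following.

- Every decision rule obeys a lower bound that contains the term $k^{5/14}m^{4q/7}$ when $q\le3$.
- For $k\le m^q$, general independence tests obey a lower bound of order $k^{1/3}m^{2q/3}/\ln k$. For $q=1$, so do rank-based fault detectors.
- A rule that exploits translations attains the first bound up to logarithms. It allows arbitrary drift values and controls false alarms under every noise law.

### 1.2. Related Works

The closest results concern discrete distributions. At constant separation, testing equality of two laws on $M$ symbols takes order $M^{2/3}$ samples [3, 4, 5]. For $k$ laws with known weights, Diakonikolas and Kane [7], improving on [6], found the order $\sqrt{kM}+k^{1/3}M^{2/3}$. Seyfried, Sen and Tomamichel [8] treat separation in MI. In our setting $M$ corresponds to $m^q$. These works do not assume that the laws are translates. For $k=2$ and $q\le3$, we find that this assumption changes the exponent of $M$ from $2/3$ to $4/7$. Lower bounds for order-based tests appear in [9], also without a translation constraint.

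Location problems with unknown noise have a classical asymptotic theory [10]. Finite-sample work gives guarantees through smoothed Fisher information [11] or shape constraints [12, 13]. Compton and Valiant [12] also show that random fine structure can prevent adaptation. We know of no earlier work that obtains the rates proved here.

Several of our tools are borrowed. The lower bounds use random signs and second moments [14], together with the idea of hiding light symbols among heavy ones [3, 4]. The upper bound uses a Hilbert–Schmidt dependence statistic [15] and the idea of reducing an $L^2$ norm before testing [3, 7]. The new steps are a hiding construction made entirely of translates, and a way to use translations to reduce the norm further.

### 1.3. Paper Outline

Secs. 2 and 3 set up the problem, and Sec. 4 describes the detector. Sec. 5 states the theorems, which Secs. 6 and 7 discuss. All proofs are in the appendices.

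## 2. Preliminaries

Let $Y=\tilde\eta(X)+\varepsilon\in\mathbb R^q$, where $\varepsilon$ is independent of $X$, and let $\eta$ be the known nominal model. With the *drift* $D=\tilde\eta-\eta$, the residual is

$$R=Y-\eta(X)=D(X)+\varepsilon .$$

A *decision rule* is a possibly randomized binary function of $n$ i.i.d. copies of $(X,R)$.

We write $g_t=g(\cdot-t)$ for translates, $|U|$ for Lebesgue measure, and $\|\cdot\|$ for Hilbert norms. MI is measured in nats. The constants $c,C,m_0$ depend only on $q$ and on the level $\gamma$ below, and $c,C$ may change between lines.

## 3. Problem Formalization

The input law is known, and the input space is divided into $k$ known, equiprobable *modes* on which $D$ is constant. The position within a mode is then uninformative, so we take $X$ uniform on $\{1,\dots,k\}$.

**Definition 1.** The class $\mathcal F_m$ consists of the densities $f$ on $\mathbb R^q$ with mean zero, $\int|z|^2f(z)\,dz\le1$, and $\|f_t-f\|_1\le m|t|$ for all $t$.

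Thus $1/m$ is the finest scale at which the noise can have substantial structure. The last condition holds if the Fisher information is at most $m^2$ in every direction, and it also permits jumps. We test

$$
\begin{aligned}
\mathcal H_0&:\quad \varepsilon\sim f\in\mathcal F_m,\quad D=0,\\
\mathcal H_1^\gamma&:\quad \varepsilon\sim f\in\mathcal F_m,\quad \mathbb E D(X)=0,\quad I(X;R)\ge\gamma .
\end{aligned}
$$

Rules may depend on $k,m,q,\gamma$, but not on $f$ or $D$. As in [1], the noise law need not be the same under both hypotheses.

**Definition 2.** A rule is *successful* if both of its worst-case error probabilities are at most $1/10$. The least sample size of a successful rule is $n^*$.

**Definition 3.** A successful rule is *omnibus* if it has power at least $9/10$ whenever $I(X;R)\ge\gamma$ and all conditional densities of $R$ lie in $\mathcal F_m$. For $q=1$, a *rank rule* depends on the data only through the inputs and the ranks of the residuals.

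The estimator used in [1] splits cells at empirical medians and is computed from counts in cells and coordinate strips [2]. With cuts at sample points, it gives a rank rule for every choice of depth, penalty and threshold.

## 4. Translation-Based Model Drift Detection

Put $L=\ln n$, and split the data into batches of size $n_0=\lfloor n/L^3\rfloor$. Multiply all residuals by $\sigma=mL^3$. Let $\phi$ be the standard Gaussian density on $\mathbb R^q$.

### 4.1. Features and Votes

A *feature* $\Phi$ maps residuals into a real Hilbert space. From two batches, compute

$$S=\frac1{n_0^2}\sum_{i,j}\big(k\mathbf 1\{X_i=X'_j\}-1\big)\langle\Phi(R_i),\Phi(R'_j)\rangle .$$

The feature *votes for a fault* if $S$ strictly exceeds each of three copies computed with freshly drawn uniform modes.

### 4.2. The Decision Pipeline

**Stage one** (*coarse feature*). Let $\Phi_0(z)$ be the function $\omega\mapsto e^{i\omega\cdot z/\sigma}$, in $L^2$ of the uniform law on the unit ball. If $q\ge4$, go to stage three.

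**Stage two** (*dictionary*). Let $\Gamma=\{s\in n^{-1}\mathbb Z^q:|s|\le2\sigma\}$. Grow a tree of sets with root $\mathbb R^q$ and depth $\lceil2000L\rceil$, using fresh batches at each level. At a node $U$:

1. Add the feature $\Phi_U(z)=\phi_z\mathbf 1_U\in L^2(\mathbb R^q)$. Write $\hat u$ for its average over a batch.
2. Add the children $U\cap(U+s)$ for $s\in\Gamma$.
3. For $s\in\Gamma$, let $\hat A(s)$ be a median of $\langle\hat u,\hat u'_s\rangle$ over $\lceil L\rceil$ pairs of batches.
4. Range over $d\in\Gamma$ with $|d|\ge1$, integers $1\le M\le k$, and powers of two $b\in[n^{-2},1]$. If possible, choose by a fixed rule a $1$-separated set
$$T\subseteq\{s\in\Gamma:\ |s|\le|d|,\ \hat A(s)\ge0.4b\}$$
with $M$ elements. Put $\ell=\lceil L^2/(n_0Mb)\rceil$ and $\theta=b/100$. From one further batch, form
$$\hat F=\frac1M\sum_{s\in T}\hat u_s,\qquad \hat H=\frac1\ell\sum_{|j|\le\ell}\hat F_{jd},$$
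$$g^0=\hat F\,\mathbf 1\{\hat H\le3\theta\},\qquad g=\frac1{3\theta\ell}\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)g^0_{jd}.$$
Add the child $U\cap\{\hat H<\theta\}$ and the scalar *comb feature* $g*\phi$.

All nodes and parameter choices at one level share the same batches.

**Stage three** (*decision*). Take $\lceil L^{5/2}\rceil$ fresh pairs of batches. Raise an alarm if some feature votes for a fault on a majority of them.

## 5. Performance Results

Define

$$
\Psi=\begin{cases}\sqrt k\,m^{q/2}+k^{5/14}m^{4q/7},&q\le3,\\ \sqrt k\,m^2,&q\ge4.\end{cases}
$$

### 5.1. A Limit for Every Rule

**Theorem 1.** *Fix $q$ and $\gamma\in(0,\ln2)$. For even $k\ge2$ and $m\ge m_0$,*
$$n^*\ge c\,\Psi/\ln^2k .$$
*This remains true if only faults with $\max_x|D(x)|\le1$ must be detected.*

Appendix C contains the proof.

### 5.2. The Cost of Testing Independence

**Theorem 2.** *Fix $q$ and $\gamma\in(0,\ln2)$. Let $m\ge m_0$, and let $k$ be even with $2\le k\le m^q$.*

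*(i) Every omnibus rule uses at least $c\,k^{1/3}m^{2q/3}/\ln k$ samples.*

*(ii) For $q=1$, every successful rank rule uses at least $c\,k^{1/3}m^{2/3}/\ln k$ samples.*

Appendix D contains the proof. Part (i) is the counterpart in $\mathcal F_m$ of the known discrete bound [6, 7]. Part (ii) uses only genuine additive faults.

### 5.3. Attainability

**Theorem 3.** *Fix $q$ and $\gamma>0$. For $k\ge2$ and $m\ge1$, the rule of Sec. 4 is successful whenever*
$$n\ge C\,\Psi\ln^{21}(km).$$
*Its false-alarm bound holds for every noise law. If $q\ge4$ and only faults with $\max_x|D(x)|\le1$ must be detected, $\Phi_0$ may be replaced by the linear feature $z\mapsto z/\sigma$.*

Appendix E contains the proof.

## 6. Discussion of the Methodology and Results

- **The reduction to independence has a polynomial cost.** The gap between Theorems 2 and 3 is a power of $m$ whenever $k\le m^{q-\delta}$ for a fixed $\delta>0$. With two modes and one output, the optimal exponent is $4/7$, while rank rules need at least $2/3$.

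- **There is a threshold at four outputs.** For $q\ge4$ and drifts bounded by one, comparing residual means across modes is minimax up to logarithms. In this range, estimating MI cannot improve the worst-case exponent.

- **The exponents have an informal explanation.** Fine structure produces about $n^2/m^q$ informative pairs of nearby residuals. Decoy bumps of length $\ell$, holding about one sample each, produce $n/\ell$ uninformative pairs. They hide the signal if $(n^2/m^q)^2\lesssim kn/\ell$. General dependence allows $\ell=1$. A fault also moves the decoys, and this is noticed unless $n/\ell^2\lesssim\sqrt k$. Eliminating $\ell$ gives $k^{5/14}m^{4q/7}$.

- **The comb feature makes an argument of [1] quantitative.** The equivalence proved there rests on the impossibility of a periodic density. The comb detects the decay that must occur along an arithmetic progression.

## 7. Summary and Future Perspectives

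For piecewise-constant drifts and a fixed MI level below one bit, Theorems 1 and 3 determine the sample complexity up to logarithms. Theorem 2 shows that general independence tests, and rank rules for one output, can miss it by a polynomial factor.

The logarithmic powers are not optimized, and the dictionary has quasi-polynomial size, so the detector serves as a statistical benchmark. We leave open an efficient implementation, the sharp dependence on $\gamma\to0$, and the exact complexity of rank rules.

## Appendix A. Appendix Outline

Appendix B constructs the hard systems and bounds their likelihood ratios. Appendices C and D deduce the lower bounds. Appendix E proves the upper bound and can be read separately.

## Appendix B. Supporting Results — The Hard Systems

We work in units in which the fine structure has scale one, and rescale in Lemma 1.

**Drift.** Let $r$ be the least odd integer with $r\ge\max\{3,\log_2k\}$. Let $\nu$ be the law of a sum of $r$ independent uniform $\pm\frac12$ variables. Draw $D(1),\dots,D(k/2)$ independently from $\nu$, along the first coordinate axis, and put $D(x+k/2)=-D(x)$. Then $D$ is centered and $|D|\le r/2$. For every draw, the parity of the integer $D(X)-\frac12$ is a fair bit.

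**Texture.** Fix an integer $B\ge4$, and define

$$w(z)=(-1)^{\lfloor z\rfloor},\qquad \chi=\mathbf 1_{[-(B-1)r,(B-1)r)}*\nu,\qquad\psi=w\chi .$$

For $|t|\le r/2$, the function $\psi_t$ vanishes outside the *slot* $[-Br,Br)$. It equals $w_t$ on the *core* $[-(B-2)r,(B-2)r)$. Moreover,

$$|\psi|\le1,\qquad\int\psi=\int z\psi(z)\,dz=0,\qquad|\psi*\nu|\le2^{-r}.\tag{1}$$

To verify this, put $\nabla g=g_{-1/2}-g_{1/2}$. Since $w_1=-w$, induction gives

$$(wg)*\nu=2^{-r}w_{-r/2}\nabla^rg .$$

The right side vanishes for affine $g$, which gives the two moments by symmetry of $\nu$. Also, $\nabla^r\chi$ results from applying $g\mapsto(g_{-1}-g_1)/2$ to an indicator $r$ times. Hence $|\nabla^r\chi|\le1$, which gives the last bound.

**Rods.** Tile $[-BrP,BrP)$ by $P$ slots with centers $z_1,\dots,z_P$. Define the density

$$v(z)=h\exp\Big(-\frac{(|z|-(BP+1)r)_+}{rP}\Big),\qquad h=\frac1{2r(BP+P+1)},$$

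and put $\bar v=v*\nu$. For $|t|\le r/2$, we have $v_t=\bar v=h$ on every slot. Since $\ln v$ is $1/(rP)$-Lipschitz,

$$|v_t/\bar v-1|\le2/P.\tag{2}$$

Let $\tau^\xi=h\sum_i\xi_i\psi_{z_i}$. A rod is *plain* if $\xi=0$, and *textured* if $\xi$ is drawn uniformly from $\{\pm1\}^P$. Given $X=x$, the first residual coordinate within a rod has one of the densities

$$\underbrace{\bar v}_{\text{healthy}},\qquad\underbrace{(v+\tau^\xi)_{D(x)}}_{\text{faulty}},\qquad\underbrace{\bar v+\tau^\xi_{D(x)}}_{\text{dependent}}.\tag{3}$$

The other coordinates are uniform on $[-\frac12,\frac12)$.

A system is a weighted mixture of $J$ rods, all of the same kind in (3). Rod $j$ is placed at $y_j$ or $-y_j$ with equal probability. The $2J$ boxes containing the slots are disjoint, although the exponential tails may overlap. A faulty system is an additive noise model with drift $D$.

**Lemma 1.** *There are $B$ and $c_1>0$, depending only on $q,\gamma$, such that the following holds whenever*
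$$rP\le c_1m,\qquad JrP\le c_1m^q.\tag{4}$$
*After a fixed placement and rescaling, $|D|\le1$, and $\mathcal F_m$ contains the healthy and faulty noise densities and the dependent conditional densities. If textured rods carry at least a fraction $1-2/B$ of the weight, the faulty and dependent systems satisfy $I(X;R)\ge\gamma$.*

*Proof.* The densities in question are centered by (1) and symmetry. The function $\psi$ is constant between consecutive multiples of $\frac12$. Hence each profile has bounded variation, and each mixture is $C$-Lipschitz in $L^1$ under translation.

Given $c'>0$, a small $c_1$ lets the boxes fit in $[-c'm,c'm]^q$, with second moments at most $(Cc'm)^2$. Divide the residuals by $Cc'm$, and take $c'$ small. This proves the first claim.

The cores carry mass at least $(B-2)/(B+2)$ of a rod. On core $i$, a textured rod has density $h(1+\xi_iw_{z_i+D(x)})$. The two parities of $D(x)-\frac12$ give disjoint supports there. Thus $R$ determines the fair parity bit with error probability $O(1/B)$. Since $\gamma<\ln2$, Fano's inequality gives $I(X;R)\ge\gamma$ for large $B$. ∎

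We reveal the rod and placement of each observation, which can only help a rule. Within a rod, let $Q$ be the healthy law of the mode and first coordinate, and let $Q_{D,\xi}$ be the faulty law. The envelopes are constant on slots and $\int\psi=0$, so the cross terms vanish:

$$\int\frac{dQ_{D,\xi}}{dQ}\frac{dQ_{D',\xi'}}{dQ}\,dQ=1+a+\rho\,\frac{\langle\xi,\xi'\rangle}P,\tag{5}$$

$$a=\frac1k\sum_x\int\frac{(v_{D(x)}-\bar v)(v_{D'(x)}-\bar v)}{\bar v},\qquad\rho=\frac{hP}k\sum_x\int\psi_{D(x)}\psi_{D'(x)} .$$

For dependent systems, (5) holds with $a=0$.

If $D'$ is an independent copy of $D$, both $a$ and $\rho$ are averages of $k/2$ i.i.d. terms. By (2), the terms of $a$ are centered and bounded by $4/P^2$. By (1), the terms of $\rho$ are bounded by $1$ and have mean in $[0,1/k]$. Hoeffding's inequalities give

$$\mathbb Ee^{2sa}\le e^{64s^2/(kP^4)},\qquad\mathbb P(|\rho|\ge y+1/k)\le2e^{-ky^2/4}.$$

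By Cauchy–Schwarz, there is therefore an absolute $c_0>0$ such that

$$\mathbb E\exp(sa+t\rho^2)\le1.01\quad\text{for }0\le s\le c_0\sqrt kP^2,\quad0\le t\le c_0k.\tag{6}$$

The restriction on $s$ is unnecessary when $a=0$.

**Lemma 2.** *Consider groups of fixed sizes $N_j$, where group $j$ is sampled i.i.d. from $Q_{D,\xi_j}$. A random set of groups, independent of $D$, is textured with independent signs, and the others are plain. Suppose that each set $\mathcal S$ of groups is entirely textured with probability at most $\prod_{j\in\mathcal S}\pi_j$. Put*
$$V=\sum_{j:N_j\ge2}\pi_j^2e^{N_j}.$$
*If $V\le c_0kP$, and either $a=0$ or $\sum_jN_j\le c_0\sqrt kP^2$, then the data are within total variation $0.05$ of i.i.d. samples from $Q$.*

*Proof.* The second moment of the likelihood ratio is the expectation, over two independent copies of the parameters, of

$$\prod_j\big(1+a+\rho\langle\xi_j,\xi_j'\rangle/P\big)^{N_j}.$$

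Each base is nonnegative by (5). Average first over the signs. Factor $j$ becomes $(1+a)^{N_j}\le e^{aN_j}$, unless $N_j\ge2$ and both copies are textured. In that case it is at most

$$e^{aN_j}\,\mathbb E\cosh\big(N_j\rho\langle\xi_j,\xi_j'\rangle/P\big)\le e^{aN_j}\big(1+\rho^2e^{N_j}/P\big).$$

Here we used $\cosh(Ny)-1\le y^2e^N$ for $|y|\le1$. Expanding the product and averaging over the textured sets bounds the second moment by $\mathbb E\exp(a\sum_jN_j+\rho^2V/P)$. This is at most $1.01$ by (6). Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

## Appendix C. Proof of Theorem 1 — A Limit for Every Rule

A rule can discard observations. It therefore suffices to exclude success at the sample sizes chosen below. Note that $r\le C\ln k$.

**The term $\sqrt k\min\{m^2,m^{q/2}\}$.** Suppose first that $r\le c_1m$. Take $P=\lfloor c_1m/r\rfloor$ and $J=\lfloor m^{q-1}\rfloor$, with all rods textured and equally weighted. Including the rod index in each observation gives (5) with $JP$ signs and denominator $JP$. The second moment for $n$ samples is then at most

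$$\mathbb E\exp\Big(na+\frac{n^2\rho^2}{2JP}\Big).$$

By (6), no rule succeeds with $n\le c\sqrt k\min\{m^2,m^{q/2}\}/r^2$.

If $r>c_1m$, it suffices to show that $n^*\ge\sqrt k/2$. Take noise uniform on a centered cube of side $q^{-1/2}$. Shift the modes $x$ and $x+k/2$ by half a side in opposite directions along the first axis, with an independent random sign for each pair. The MI is $\ln2$. Compare this with healthy noise uniform on the union of the two shifted cubes. The sample laws agree unless some pair of modes is sampled twice, which has probability at most $n^2/k$.

**The term $k^{5/14}m^{4q/7}$.** We may assume that $q\le3$ and $k^2\le m^q$, since otherwise the first term suffices. Choose

$$P=\Big\lceil\Big(\frac{m^{4q}}k\Big)^{1/14}\Big\rceil,\qquad J=\Big\lfloor\frac{c_1m^q}{rP}\Big\rfloor,\qquad n=\Big\lfloor\frac{c\,k^{5/14}m^{4q/7}}r\Big\rfloor,\qquad\lambda=\frac{4n}J.$$

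We first take $c$ small and then $m_0$ large. Since $P\le2m^{6/7}$ and $r\le C\ln m$, condition (4) holds. Substitution gives

$$\lambda\le Cc\,(k^2/m^q)^{1/7}\le1,\qquad8n\le c_0\sqrt kP^2,\qquad n^3/J^2\le Cc^3kP.\tag{7}$$

Independently, make each rod plain with weight $1$ with probability $\lambda/B$, and otherwise textured with weight $\lambda$. Use the same random weights for the healthy system. Give rod $j$ a Poisson number $N_j$ of observations, with mean equal to its weight.

The number of plain rods is binomial with mean $4n/B$. With probability tending to one as $m_0\to\infty$, it is at most $8n/B$, and $n\le\sum_jN_j\le8n$. On this event the total weight lies in $[4n,6n]$, so Lemma 1 applies. Given the weights and the total count, the first $n$ observations in random order are i.i.d. from the system with normalized weights. A successful rule would thus distinguish the two Poisson experiments with errors at most $0.2$.

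The counts have the same law in both experiments. Given the counts, the rod types are independent. Lemma 2 applies with $\pi_j$ equal to the posterior probability that rod $j$ is textured, and

$$\mathbb EV\le J\sum_{N\ge2}e^N\frac{(\lambda^N/N!)^2}{(\lambda/B)e^{-1}/N!}\le CJ\lambda^3\le C\frac{n^3}{J^2}.\tag{8}$$

By (7) and Markov's inequality, $V\le c_0kP$ with probability at least $0.95$. The two experiments are therefore within total variation $0.15$, a contradiction. ∎

## Appendix D. Proof of Theorem 2 — Omnibus and Rank Rules

**Part (i).** Repeat the Poisson construction with the dependent profile in (3), taking

$$P=1,\qquad J=\lfloor c_1m^q/r\rfloor,\qquad n=\lfloor ck^{1/3}m^{2q/3}/r\rfloor .$$

Since $k\le m^q$, condition (4) holds for $m\ge m_0$, and $\lambda=4n/J\le1$. Now $a=0$, and (8) gives $\mathbb EV\le Cc^3k$. Lemma 2 yields the same contradiction.

**Part (ii).** Use a single textured rod centered at the origin, to which the proof of Lemma 1 applies unchanged. Take

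$$P=\lfloor c_1m/r\rfloor,\qquad n=\lfloor ck^{1/3}m^{2/3}/r\rfloor\le P/100 .$$

By (2), replacing the faulty profile by the dependent one changes the sample law by at most $n/P$ in total variation. After this replacement, the slot or tail containing an observation is independent of its mode, of $D$, and of $\xi$. It has the same law under both hypotheses.

By exchangeability, a rank rule is a randomized function of the list of modes sorted by residual. Observations in the tails contribute independent uniform modes, and we reveal their numbers. The rest of the list consists of *words*, one for each occupied slot. Given their total length, the word lengths $(l_1,\dots,l_s)$ have probability proportional to $\binom Ps/\prod_il_i!$. A word of length one is a uniform mode, since $\int\psi=0$.

Consider the graph whose edges join consecutive words of length one. Choose a uniformly random matching in this graph, possibly empty, and merge each matched pair. Reveal the lengths of the resulting groups. A group of length two is now either *real*, coming from one slot, or *merged*.

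Fix the status of all other groups. Splitting a real pair adds at most three edges to the graph, and so multiplies the number of matchings by at most $8$. If the configuration with the real pair has $s$ words, the posterior odds of real against merged are at most

$$8\cdot\frac{\binom Ps}{2\binom P{s+1}}=\frac{4(s+1)}{P-s}\le\frac{8n}P .$$

Consequently, any $j$ specified pairs are all real with posterior probability at most $(8n/P)^j$.

Within one slot, the conditional densities are $(1+\xi\psi_{D(x)})/(2Br)$. They satisfy (5) with one sign, $a=0$, and $1/(2Br)$ in place of $hP$. Thus (6) and Lemma 2 hold with $P$ replaced by $1$.

Real groups are sorted samples from textured slots. Singletons and merged pairs consist of independent uniform modes, so they can be simulated by sorting plain groups. We may therefore apply Lemma 2 with $\pi_j=8n/P$ for pairs and $\pi_j=1$ for longer groups. We obtain

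$$\mathbb EV\le ne^2\Big(\frac{8n}P\Big)^2+P\sum_{N\ge3}\frac{(en/P)^N}{N!}\le C\frac{n^3}{P^2}\le Cc^3k .$$

For small $c$, the healthy and faulty lists are within total variation $0.15$. No rank rule succeeds. ∎

## Appendix E. Proof of Theorem 3 — Attainability

By enlarging $C$, we may assume that $n$ is large and $n_0\ge L^{17}\Psi$. In particular, $k,m\le n^2$. The pipeline uses $O(L^{5/2})$ batches, so there are enough data.

### E.1. The Votes

For a feature $\Phi$ and an independent copy $(X',R')$ of $(X,R)$, define

$$\Delta=\mathbb E\big\|\mathbb E[\Phi(R)\mid X]-\mathbb E\Phi(R)\big\|^2,\qquad\varsigma^2=k\,\mathbb E\big[\langle\Phi(R),\Phi(R')\rangle^2\mid X=X'\big].$$

**Lemma 3.** *Under independence, a vote for a fault has probability at most $1/4$. There is an absolute $C_0$ such that it has probability at least $3/4$ whenever $\Delta>C_0\varsigma/n_0$.*

*Proof.* The first claim follows from exchangeability of $S$ and its copies.

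For the second, let $Z=\sqrt k(e_X-\mathbf 1/k)\otimes\Phi(R)$, where $e_x$ is the $x$-th unit vector. Then $S$ is the inner product of two independent batch averages of $Z$, and $\mathbb ES=\|\mathbb EZ\|^2=\Delta$.

Jensen's inequality, applied to the conditional second-moment operators of $\Phi(R)$, gives $\mathbb E\langle\Phi(R),\Phi(R')\rangle^2\le\varsigma^2/k$. Hence the covariance $\Sigma$ of $Z$ satisfies $\|\Sigma\|_{\rm HS}^2\le\mathbb E\langle Z,Z'\rangle^2\le2\varsigma^2$. It follows that

$$\operatorname{Var}S=\frac{2\langle\mathbb EZ,\Sigma\,\mathbb EZ\rangle}{n_0}+\frac{\|\Sigma\|_{\rm HS}^2}{n_0^2}\le\frac{3\Delta\varsigma}{n_0}+\frac{2\varsigma^2}{n_0^2}.$$

Each resampled copy has mean zero and variance at most $\varsigma^2/n_0^2$. Chebyshev's inequality finishes the proof. ∎

Call a feature *revealing* if $\Delta>C_0\varsigma/n_0$. The dictionary has $e^{O(L^2)}$ features and is independent of the voting batches. Hoeffding's inequality bounds the false-alarm probability by $\exp(O(L^2)-L^{5/2}/8)$, for every noise law. Likewise, a revealing feature triggers an alarm with probability $1-o(1)$. It remains to show that, under any fault in $\mathcal H_1^\gamma$, the dictionary contains one with probability $1-o(1)$.

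### E.2. Separation and the Coarse Feature

In the rescaled units, $\|f_t-f\|_1\le|t|/L^3$ and $\mathbb E|\varepsilon|^2\le\sigma^2$. Rounding the drift to $n^{-1}\mathbb Z^q$ changes the sample law by $O(L^{-3})$ in total variation. We may therefore analyze the rounded system. Write $D=D(X)$, $D'=D(X')$, $p=f*\phi$ and $\bar p=\mathbb Ep_D$.

Before rounding, the ratio $f_D/\mathbb Ef_D$ is at most $k$. Also, $y\ln y\le(1+\ln k)(y-1)_+$ on $[0,k]$. Hence $\mathbb E\int(f_D-\mathbb Ef_D)_+\ge\gamma/(1+2L)$. Rounding and smoothing lose $O(L^{-3})$, so

$$\mathbb E\int(p_D-\bar p)_+\ge L^{-2}.\tag{9}$$

The left side is at most $\frac12\mathbb E\|p_D-p_{D'}\|_1$. For a cube $K$ of side $3$, this is at most $2\mathbb P(D\notin K)+O(L^{-3})$. Therefore

$$\mathbb P(D\notin K)\ge1/(3L^2)\quad\text{for every such }K.\tag{10}$$

For $|\omega|\le1$ we have $|\mathbb Ee^{i\omega\cdot\varepsilon/\sigma}|\ge1/2$. Thus

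$$\Delta(\Phi_0)\ge\tfrac14\mathbb E\big[1-\cos(\omega\cdot(D-D')/\sigma)\big]\ge c\,\mathbb E\min\{1,|D-D'|^2/\sigma^2\}.\tag{11}$$

By (10), this is at least $cL^{-8}m^{-2}$. Since $\varsigma^2\le k$, the feature $\Phi_0$ is revealing when $q\ge4$. For drifts bounded by one in the original units, the linear feature has the same lower bound on $\Delta$, and $\varsigma^2\le Ck$. This proves all claims for $q\ge4$.

From now on, let $q\le3$ and suppose that $\Phi_0$ is not revealing. By (11), $\mathbb P(|D-D'|>\sigma)=O(L^{-17})$. Hence some ball $\mathcal B$ of radius $\sigma$ contains the drifts of all but a fraction $O(L^{-17})$ of the modes.

### E.3. One Level of the Tree

Define

$$\beta(U)=\int_U\bar p^2,\qquad\Delta(U)=\mathbb E\int_U(p_D-\bar p)^2,\qquad\beta_*=L^{16}\Big(\frac k{n_0^2}+\frac{k^{1/4}}{n_0^{3/2}}\Big).$$

The feature $\Phi_U$ has $\Delta=\Delta(U)$. Its inner products lie in $[0,1]$, so $\varsigma^2\le k(\beta(U)+\Delta(U))$. If it is not revealing, then

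$$\Delta(U)\le C\Big(\frac{\sqrt{k\beta(U)}}{n_0}+\frac k{n_0^2}\Big).\tag{12}$$

When $\beta(U)\ge\beta_*$, the right side is $O(L^{-8})\beta(U)$.

**Lemma 4.** *Fix a node $U$ with $\beta=\beta(U)\ge\beta_*$ such that $\Phi_U$ is not revealing. With probability $1-O(L^{-2})$ over the batches of its level, one of the following holds:*

*(a) a child $U'$ has $|U'^c|\le2|U^c|$ and $\beta(U')\le\beta/2$;*

*(b) a child $U'$ has $|U'^c|\le|U^c|+600/\beta$ and $\beta(U')\le0.999\beta$;*

*(c) a comb feature of $U$ is revealing.*

*Proof.* If $\beta(U\cap(U+s))\le\beta/2$ for some $s\in\Gamma$, then (a) holds. Assume otherwise, and put $u=\bar p\mathbf 1_U$.

Call a mode *good* if its drift $t$ lies in $\mathcal B$ and $\|(p_t-\bar p)\mathbf 1_U\|\le0.01\sqrt\beta$. By (12) and Markov's inequality, only a fraction $O(L^{-8})$ of the modes is not good.

*Step 1: representative drifts.* Choose the unit lattice cube containing the drifts of the most good modes. Delete all modes with drift in the concentric cube of side $3$, and repeat. Let $a_0\ge a_1\ge\cdots$ be the counts in the chosen cubes. By (10), $3^q\sum_{i\ge1}a_i\ge k/(4L^2)$. Comparison with the harmonic sum gives $1\le M<k$ with

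$$a_M\ge ck/(ML^3).$$

Polynomials of degree below $\lceil L\rceil$ form a space of dimension at most $2L^3$. Evaluate them at the drifts of the $a_i$ good modes in cube $i$. The orthogonal projector onto the resulting subspace of $\mathbb R^{a_i}$ has a diagonal entry at most $2L^3/a_i$. Hence one of these drifts, $t_i$, satisfies

$$Q(t_i)^2\le\frac{2L^3}{a_i}\sum_{x\text{ good in cube }i}Q(D(x))^2$$

for every such polynomial $Q$.

Now let $G$ be the convolution of $\phi$ with any $[0,1]$-valued function. Its $j$-th derivative in any unit direction is at most $\sqrt{j!}$ in absolute value, by the $L^2$ norm of the Hermite polynomials. Taylor's theorem therefore approximates $G-\mathbb EG(D)$ on each cube within $n^{-3}$ by such a polynomial. Consequently,

$$|G(t_i)-\mathbb EG(D)|\le CL^3\sqrt{M\operatorname{Var}G(D)}+n^{-2},\qquad0\le i\le M.\tag{13}$$

The points $t_0,\dots,t_M$ are $1$-separated and do not depend on $G$. Relabel them so that $d=t_M-t_0$ realizes their diameter.

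*Step 2: learning translations.* Let $A(s)=\langle u,u_s\rangle$. If $s=t'-t$ is a difference of good drifts, then $p_{t'}=(p_t)_s$. This gives $\|(\bar p-\bar p_s)\mathbf 1_{U\cap(U+s)}\|\le0.02\sqrt\beta$, and hence

$$A(s)\ge\beta(U\cap(U+s))-0.02\beta\ge0.48\beta .$$

The covariance of $\Phi_U(R)$ has Hilbert–Schmidt norm at most $\sqrt\beta$. For a fixed $\zeta\in L^2$, it follows that

$$\operatorname{Var}\langle\hat u,\zeta\rangle\le\frac{\sqrt\beta\|\zeta\|^2}{n_0},\qquad\operatorname{Var}\langle\hat u,\hat u'_s\rangle\le\frac{2\beta^{3/2}}{n_0}+\frac\beta{n_0^2}.\tag{14}$$

Since $n_0\sqrt\beta\ge L^8$, each estimate of $A(s)$ errs by more than $0.05\beta$ with probability $O(L^{-8})$. The median does so with probability smaller than any power of $1/n$. We may thus assume that $|\hat A-A|\le0.05\beta$ on all of $\Gamma$.

Take the power of two $b$ with $b\le\beta<2b$. The shifts $t_i-t_0$ with $0\le i<M$ show that a set $T$ exists for the parameters $(d,M,b)$. Every element $s$ of the chosen $T$ has $A(s)\ge0.15\beta$. Condition on $T$, and let $F=\mathbb E\hat F$ and $H=\mathbb E\hat H$. Then

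$$\|F\|\le\sqrt\beta,\qquad\langle F,u\rangle\ge0.15\beta.\tag{15}$$

The set $T$ is $1$-separated and lies in the ball of radius $|d|$, where $|d|\ge1$. Hence any unit cube contains $O(1)$ of the points $s+jd$, counted with multiplicity. Each observation therefore contributes at most $C/(n_0M\ell)\le\kappa\theta$ to $\hat H(z)$, where $\kappa=O(L^{-2})$. In particular,

$$\operatorname{Var}\hat H(z)\le\kappa\theta H(z).\tag{16}$$

Put $W=\{H\ge2\theta\}$.

*Step 3: the case $\|u\mathbf 1_W\|\ge0.04\sqrt\beta$.* Let $U'=U\cap\{\hat H<\theta\}$. Since $\int\hat H\le3$, we have $|U\setminus U'|\le3/\theta\le600/\beta$.

By (16), each $z\in W$ belongs to $U'$ with probability at most $2\kappa$. Markov's inequality gives $\int_{U'\cap W}\bar p^2\le0.0006\beta$ with probability $1-O(\kappa)$. Since $\int_Wu^2\ge0.0016\beta$, alternative (b) follows.

*Step 4: the case $\|u\mathbf 1_W\|<0.04\sqrt\beta$.* Put $\zeta=p_{t_M}\mathbf 1_{U\setminus W}$, so that $\|\zeta\|\le1.01\sqrt\beta$. By (15) and Cauchy–Schwarz,

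$$\langle F,\zeta\rangle\ge(0.15-0.04-0.01)\beta=0.1\beta .$$

Outside $W$ we have $F\le\ell H<2\theta\ell$. Since $\int\zeta\le1$, this forces $\ell\ge5$. The definition of $\ell$ then gives

$$\ell\le4L^2/(n_0M\beta).\tag{17}$$

By (14), $\langle\hat F,\zeta\rangle\ge0.08\beta$ with probability $1-O(L^{-8})$.

To control the truncation in $g^0$, fix $z\notin W$ and one observation. If $\hat H(z)>3\theta$, the other observations contribute more than $(3-\kappa)\theta$. That event is independent of the fixed observation and has probability $O(\kappa)$ by (16). Summing over the observations gives

$$\mathbb E[\hat F(z)-g^0(z)]\le O(\kappa)F(z).$$

By Markov's inequality, with probability $1-O(\kappa)$,

$$\langle g^0,p_{t_M}\rangle\ge\langle g^0,\zeta\rangle\ge0.06\beta\ge6\theta.\tag{18}$$

Next, $\sum_{j=0}^\ell g^0_{jd}\le3\theta\ell$ everywhere. Indeed, if term $j$ is nonzero at $z$, the whole sum is at most $\ell\hat H(z-jd)\le3\theta\ell$. Thus $0\le g\le1$, and telescoping gives

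$$g-g_d=\frac1{3\theta\ell}\Big(g^0-\frac1\ell\sum_{j=1}^\ell g^0_{jd}\Big)\ge\frac{g^0-3\theta}{3\theta\ell}.$$

The mean of the comb feature at drift $t$ is $G(t)=\langle g,p_t\rangle$. By (17) and (18),

$$G(t_M)-G(t_0)=\langle g-g_d,p_{t_M}\rangle\ge\frac1\ell\ge\frac{n_0M\beta}{4L^2}\ge4n^{-2}.$$

This $G$ has the form required in (13). Therefore

$$\operatorname{Var}G(D)\ge\frac{c\,n_0^2\beta^2}{L^{10}}\ge cL^{22}\frac{\sqrt k}{n_0}.$$

The comb feature has $\Delta=\operatorname{Var}G(D)$ and $\varsigma^2\le k$, so it is revealing. ∎

### E.4. Conclusion

Start at the root and apply Lemma 4 repeatedly. This is allowed because each level uses fresh batches. Under (a) or (b), $\beta$ is multiplied by at most $0.999$. Since $\beta(\mathbb R^q)\le1$ and $\beta_*>n^{-2}$, the tree is deep enough.

With probability $1-O(1/L)$, we either find a revealing feature or obtain a chain

$$\mathbb R^q=U_0\supseteq\cdots\supseteq U_{j_*},\qquad j_*=O(L).$$

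In this chain no $\Phi_{U_j}$ is revealing, $\beta(U_j)\ge\beta_*$ for $j<j_*$, and $\beta(U_{j_*})<\beta_*$. We show that such a chain cannot exist.

Both (a) and (b) preserve the inequality $|U_j^c|\beta(U_j)\le6\cdot10^5$. Hence $|U_{j+1}^c|\beta(U_j)\le C$. By Cauchy–Schwarz and (12),

$$\sum_{j<j_*}\mathbb E\int_{U_j\setminus U_{j+1}}(p_D-\bar p)_+\le\sum_{j<j_*}\sqrt{|U_{j+1}^c|\,\Delta(U_j)}=O(L^{-3}).$$

For the last set, we use $\Psi^2\ge km^q$ and $\Psi^{7/4}\ge k^{5/8}m^q$. Together with (12) and $n_0\ge L^{17}\Psi$, these give

$$\Delta(U_{j_*})\le CL^8\Big(\frac k{n_0^2}+\frac{k^{5/8}}{n_0^{7/4}}\Big)\le CL^{-21}m^{-q}.$$

Each $p_t$ has mass at most $2L^{-4}$ outside the ball of radius $\sigma L^2$ about $t$. This ball has volume at most $Cm^qL^{15}$. Thus

$$\mathbb E\int_{U_{j_*}}(p_D-\bar p)_+\le\sqrt{Cm^qL^{15}\Delta(U_{j_*})}+2L^{-4}=O(L^{-3}).$$

Adding the two bounds contradicts (9). The dictionary therefore contains a revealing feature with probability $1-O(1/L)$, which proves Theorem 3. ∎
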